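# Approximating Metric Magnitude Requires Almost All Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric magnitude measures the effective size of a point cloud. Its definition involves every pairwise distance, and we ask how many of them an approximation algorithm must read. For $n$ points in $\mathbb R^D$ with $D\le n$, about $nD$ distances suffice to reconstruct the cloud. We prove that $nD^{1-o(1)}$ are needed to estimate its magnitude within any constant factor, or even within a factor $D^{o(1)}$. In unrestricted dimension, an algorithm that reads $n^{2-\eta}$ distances must err by a factor $n^{\Omega(\eta)}$ on some input. The bound is unconditional and holds for adaptive randomized algorithms. Random sampling shows that its polynomial dependence on the approximation factor is necessary on separated inputs, which include our hard instances. We also show that the estimate produced by Iterative Normalization converges to the maximum diversity, which can be smaller than the magnitude by a factor $n^{\Omega(1)}$.

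## 1 Introduction

Magnitude is an invariant of metric spaces that behaves like an effective number of points (Leinster 2013). In machine learning it is used to measure the diversity of data and the complexity of training trajectories. Computing it means solving a dense linear system with one equation per point.

Andreeva et al. (2024) proposed approximating it instead. Their Iterative Normalization algorithm avoids inversion but still uses all $n^2$ distances. Their subset selection algorithms work with a few representative points. They also showed that magnitude is not submodular, so the standard guarantee for subset selection does not apply beyond the line.

This leaves a basic question: **can any algorithm approximate magnitude without reading most of the distances?** The definition does not settle it. The weight of a metric minimum spanning tree and the sum of a kernel matrix also depend on all pairs, and both can be estimated accurately from a nearly linear number of them (Czumaj and Sohler 2009; Backurs et al. 2021).

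**Our contributions.** We show that a rough estimate of magnitude needs almost as many distances as a full reconstruction of the data. For $K\ge2$ and $K^C\le D\le n$, estimating the magnitude of $n$ points in $\mathbb R^D$ within a factor $K$ takes at least

$$\frac{nD}{K^{C}\,2^{C\sqrt{\log D}}}$$

distance queries, where $C$ is an absolute constant (Section 3.3). In the other direction, $n(D+1)$ queries give the exact value, and $O(nD\log n/K^2)$ give a factor $K$ on separated inputs (Section 3.1).

The main step is geometric (Section 3.2). Points on $q+1$ concentric spheres have bounded magnitude. Very small radial displacements can multiply it by about $2^q$, unless they can be absorbed by moving the common center. Whether they can be absorbed is a system of linear equations, and we write a hard query problem into that system.

Section 4 applies the results to existing algorithms. It determines the limit of the Iterative Normalization estimate, with a rate, and shows that this limit can be polynomially far from the magnitude.

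Section 2 gives the definitions and Section 5 discusses earlier work. The proofs are in the Appendix.

## 2 Technical Background

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

### 2.1 Metric Magnitude and Maximum Diversity

The similarity matrix of a finite set $X\subset\mathbb R^D$ is $\zeta_{xy}=e^{-\|x-y\|}$. It is positive definite (Leinster 2013).

**Definition 1 (Magnitude and maximum diversity).** The weighting of $X$ is $\zeta^{-1}\mathbf 1$. The magnitude and the maximum diversity of $X$ are

$$\operatorname{Mag}(X)=\mathbf 1^T\zeta^{-1}\mathbf 1=\max_{w\ne0}\frac{(\mathbf 1^Tw)^2}{w^T\zeta w},\qquad 
\operatorname{Div}(X)=\max_{w\ge0,\ w\ne0}\frac{(\mathbf 1^Tw)^2}{w^T\zeta w}.\tag{1}$$

Both increase when points are added. We often write the similarity as a function of squared distance:

$$\phi(t)=e^{-\sqrt t}=\int_0^\infty e^{-\lambda t}\,d\mu(\lambda),\qquad d\mu=\frac{\lambda^{-3/2}e^{-1/(4\lambda)}}{2\sqrt\pi}\,d\lambda.\tag{2}$$

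For $t\ge1$, the first three derivatives of $\phi$ are at most $1$ in absolute value.

### 2.2 Distance Queries

The input is a list of $n\ge2$ points in $\mathbb R^D$. Repetitions are allowed, and $X$ is the set of points that occur. The input is *separated* if distinct points of $X$ are at distance at least $1$. A query names two entries of the list and returns their exact distance. Queries may be adaptive and random, and computation is free.

**Definition 2 ($K$-approximation).** An algorithm is a $K$-approximation if, on every input, its output lies in $[\operatorname{Mag}(X)/K,\ K\operatorname{Mag}(X)]$ with probability at least $2/3$.

### 2.3 Forrelation

We reduce from a problem of Aaronson and Ambainis (2018). Let $N$ be a power of two, let $H$ be the orthogonal $N\times N$ Hadamard matrix, and let $b=N^{-1/2}\mathbf 1$. For $k\ge2$ and $z=(z_1,\dots,z_k)\in\{\pm1\}^{kN}$, put

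$$U=\operatorname{diag}(z_1)\,H\operatorname{diag}(z_2)\,H\cdots H\operatorname{diag}(z_k),\qquad F=b^TUb,\qquad\delta=2^{-5k}.$$

**Theorem A (Bansal and Sinha 2021, Theorem 1.3).** A randomized algorithm that distinguishes $F\ge\delta$ from $|F|\le\delta/2$ with error probability at most $0.4$ must read $\Omega\big(k^{-29}(N/\log(kN))^{1-1/k}\big)$ bits of $z$.

## 3 Approximation Algorithms and Their Limits

We begin with two simple algorithms. We then construct point sets on which they are close to the best possible.

### 3.1 Reconstruction and random sampling

The first algorithm is classical trilateration. Make one entry a pivot and query its distances to all entries. The distances from a point to the pivots determine whether it lies in their affine hull. While some point lies outside, make it a pivot too. After at most $D+1$ pivots, $X$ is known up to isometry. The second algorithm applies this to a random sample.

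**Theorem 1.** Magnitude can be computed exactly with $n(D+1)$ queries. On separated inputs there is a $K$-approximation with $O(pn\min\{pn,D\})$ queries, where $p=\min\{1,\,80\ln(2n)/K^2\}$.

### 3.2 Encoding linear equations in concentric shells

Magnitude is the least squared norm, in the Hilbert space of the kernel, of a function that equals $1$ on $X$ (Meckes 2015). If $X$ lies on concentric spheres, a radial function with value $1$ at each radius will do. If the spheres are slightly thickened, the radial derivative must also nearly vanish there.

For one high-dimensional sphere of radius $\rho/\sqrt2$, the derivative condition raises the cost from $e^\rho$ to $(1+\rho)e^\rho$. For $q+1$ spheres the ratio can be exponential in $q$. We use the squared radii

$$s_j=\rho^2/2+j\rho\quad(0\le j\le q),\qquad\rho=Bq,$$

where $B\ge16$ is an absolute constant fixed in Lemma 5.

**The equations.** The matrix $R=bb^TU^T(I-bb^T)U$ satisfies $Rb=(1-F^2)b$. For an integer $r\ge1$, expand $R^{r/\delta^2}$ as a product of matrices $H$, $bb^T$, $I-bb^T$ and $\operatorname{diag}(z_t)$. Insert an identity on each side of every factor $\operatorname{diag}(z_t)$. This gives $h=8kr/\delta^2$ factors of norm at most $1$, with

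$$U_h\cdots U_1b=Gb,\qquad G=(1-F^2)^{r/\delta^2}.$$

Consider the following $J=h+3$ blocks of $N$ equations in the unknown $c=(c_0,\dots,c_h)\in(\mathbb R^N)^{h+1}$:

$$c_0=b,\qquad c_i-U_ic_{i-1}=0\quad(1\le i\le h),\qquad c_h=0,\qquad 0=0.$$

Write them as $Lc=u$. The rows $\ell_a$ of $L$ are labelled $a=(i,l)$, with *block* $0\le i\le h+2$ and *index* $1\le l\le N$. The rows of the last block are zero, and we call them *blank*. The system is nearly solvable when $G$ is small.

**The points.** Fix $0<\theta\le1$ and an integer $S\ge1$. For each shell $j$, row $a$ and sign $\sigma=\pm1$, the set $X_z$ contains $S$ points

$$x=\sigma\sqrt{\theta/2}\;\ell_a+\sqrt{p_x}\,e_x.$$

Here $e_x$ is a new unit coordinate vector used only by $x$, and $p_x>0$ is chosen so that

$$\|x\|^2=s_j+\sigma\theta u_a .$$

If $Lc=u$ has a solution, then $X_z$ lies on $q+1$ spheres centered at $\sqrt{\theta/2}\,c$.

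**Theorem 2.** For all $q\ge1$ and $k\ge2$ there are parameters $r,\theta,S$ and numbers $M=2^{O(q)}$ and $T=2^{O(k+q)}$ such that the following holds for every $N$ and $z$. The set $X_z$ is separated, has $NT$ points and has diameter $O(q)$. Moreover:

1. If $F\ge\delta$, then $\operatorname{Mag}(X_z)\le3M$.
2. If $|F|\le\delta/2$, then $\operatorname{Mag}(X_z)\ge2^{q-1}M$.
3. In all cases, $\operatorname{Div}(X_z)\le4M$.

### 3.3 The lower bound

By Theorem 2, an estimate of magnitude solves Forrelation, and so must depend on many bits of $z$. Each point of $X_z$ depends on at most one bit. We make the bits expensive by hiding these points among many copies of points with blank rows.

**Theorem 3.** There is an absolute constant $C$ such that, for $K\ge2$ and $K^C\le D\le n$, every $K$-approximation for $n$ points in $\mathbb R^D$ makes at least

$$nD\,K^{-C}\,2^{-C\sqrt{\log D}}$$

distance queries in the worst case. This holds even for separated inputs of diameter $O(\log K)$ and maximum diversity $K^{O(1)}$.

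Together with Theorem 1, this gives query complexity $nD^{1-o(1)}$ whenever $D\to\infty$ and $K=D^{o(1)}$. Taking $D=n$ shows that, for fixed $0<\eta<1$, an algorithm with $n^{2-\eta}$ queries has $K\ge n^{\Omega(\eta)}$.

The bound also holds when the entries must be distinct, if separation is dropped. The hard sets span fewer than $D$ dimensions, so we may give the $i$-th entry an extra coordinate $\varepsilon i$. Each new distance is a known function of the old one. Magnitude is Hausdorff-continuous on finite subsets of $\mathbb R^D$ (Pendyala 2026, Theorem 5.1), so one small $\varepsilon$ preserves the gap on all of the finitely many hard inputs.

## 4 Applications to Existing Algorithms

### 4.1 Iterative Normalization

This algorithm starts at $w=\mathbf 1$ and repeatedly replaces every $w_x$ by $w_x/(\zeta w)_x$. Its estimate $m_t$ is the total weight after $t$ updates. Andreeva et al. (2024) note that the weights stay positive, and report convergence toward the magnitude in their experiments. In general the limit is different.

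**Theorem 4.** For every $n$-point Euclidean set $X$ and every $t\ge1$,

$$n^{-2/t}\operatorname{Div}(X)\le m_t\le m_{t+1}\le\operatorname{Div}(X).$$

There are arbitrarily large separated sets with $\operatorname{Mag}(X)\ge n^{\Omega(1)}\operatorname{Div}(X)$.

The two quantities also differ in query cost. The Frank–Wolfe method minimizes $w^T\zeta w$ over probability vectors to additive error $O(1/t)$ in $t$ steps, and each step reads one column of $\zeta$ (Jaggi 2013). For fixed $K$, it estimates the maximum diversity of the inputs in Theorem 3 to within one percent from a linear number of distances. The cost of magnitude on these inputs therefore comes from allowing negative weights.

### 4.2 Subset selection and low-rank methods

Greedy maximization, farthest-first selection and pivoted Cholesky factorization each choose $m$ points while reading only distances to the chosen points. They use at most $nm$ queries. By Theorem 3, a constant-factor guarantee requires $m\ge D^{1-o(1)}$, however the final estimate is rescaled or extrapolated.

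## 5 Related work

The question comes from Andreeva et al. (2024). Their counterexample to submodularity consists of one shell and its center, and it suggested our construction. Huntsman, Thomas and Ukawu (2026) study scalable solvers for magnitude experimentally, and note that hierarchical solvers depend on the dimension. Emmerich, Pereverdieva and Deutz (2026) prove that choosing a subset of given size and largest magnitude is NP-hard in the plane. We know of no earlier superlinear query bound for estimating the magnitude of a given set.

The closest lower bound is that of Fernandez, Woodruff and Yasuda (2019). They show that approximating the solution vector of kernel ridge regression takes $\Omega(nd_{\rm eff})$ kernel entries, where $d_{\rm eff}$ is the effective dimension. Their instances use repeated basis vectors, as our hiding step does. Theorem 3 concerns a single number, for a fixed kernel and right-hand side, and allows polynomially large error.

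Encoding a circuit in a linear system is the clock construction of Feynman and Kitaev, used in this way by Harrow, Hassidim and Lloyd (2009). Montanaro and Shao (2024) use Forrelation to prove classical lower bounds for functions of sparse matrices. The new step here is Theorem 2, which realizes such a system by Euclidean distances and amplifies its effect on magnitude.

Derivative conditions on a sphere appear in the computation of the magnitude of balls by Barceló and Carbery (2018). Meckes (2015) shows that magnitude and maximum diversity agree up to a factor depending on $D$, and the comparison of scales used for Theorem 1 is also his. The update in Theorem 4 is a case of the multiplicative rule of Daube-Witherspoon and Muehllehner (1986) and Lee and Seung (2001). Our rate combines the Lee–Seung inequality with the telescoping argument of Arimoto (1972).

## 6 Conclusion

Measured in distance queries, approximating magnitude is almost as costly as reconstructing the point set. Guarantees for substantially cheaper methods must use further structure, such as low dimension or nonnegative weights. Our results are worst-case, with large constants, and do not predict the error on typical data. We have not determined the exact power of $K$ in the trade-off, or whether the factor $2^{O(\sqrt{\log D})}$ can be removed.

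## Appendix: Proofs of theorems

### Proof of Theorem 1

Only the sampling claim remains. Let $\zeta_t$ be the similarity matrix with all distances multiplied by $t\ge1$. By (2), its mixing density is $t\lambda^{-3/2}e^{-t^2/(4\lambda)}/(2\sqrt\pi)$, which is at most $t$ times that of $\mu$. Gaussian kernels are positive semidefinite, so $\zeta_t\preceq t\zeta$.

For separated $X$ and $t=\ln(2n)$, the off-diagonal row sums of $\zeta_t$ are at most $1/2$. Hence $\zeta\succeq I/\Lambda$, where $\Lambda=2\ln(2n)$. With $m=\operatorname{Mag}(X)$, the weighting $w$ therefore satisfies $\|w\|^2\le\Lambda m$.

Assume $p<1$, so that $p=40\Lambda/K^2$. Keep each entry independently with probability $p$. Let $\tilde m$ be the larger of $1$ and the magnitude of the sample, so $\tilde m\le m$. We claim that $\tilde m\ge m/K^2$ with probability at least $0.8$. We may assume $m\ge K^2$. Repetitions only enlarge the sample, so we may also assume there are none.

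Let $\hat w$ equal $w/p$ on the sample and $0$ elsewhere. Then

$$\mathbb E\,\mathbf 1^T\hat w=m,\qquad\operatorname{Var}(\mathbf 1^T\hat w)\le\frac{\Lambda m}p,\qquad\mathbb E\,\hat w^T\zeta\hat w=m+\Big(\frac1p-1\Big)\|w\|^2\le\frac{\Lambda m}p.$$

By the inequalities of Chebyshev and Markov, each of the events $\mathbf 1^T\hat w\ge m/2$ and $\hat w^T\zeta\hat w\le10\Lambda m/p$ has probability at least $0.9$. The claim follows from (1).

The sample has at most $10pn$ entries with probability at least $0.9$. In that case, reconstruct it and output $K\tilde m$. Otherwise stop. ∎

### A lemma on values and derivatives

**Lemma 5.** There is an absolute constant $B\ge16$ such that, for every $q\ge1$, the following holds for some $1\le M\le2^{O(q)}$.

(a) There is $\alpha\in\mathbb R^{q+1}$ with $\|\alpha\|_1\le M$ and $\sum_{j'}\alpha_{j'}\phi(s_j+s_{j'})=1$ for all $j$.

(b) There are $\beta,\gamma\in\mathbb R^{q+1}$ with $\sum_j\beta_j=1$, $\|\beta\|_1+\|\gamma\|_1\le2^{O(q)}$ and

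$$\mathcal E(\beta,\gamma):=\sum_{j,j'}\big(\beta_j\beta_{j'}\phi+2\beta_j\gamma_{j'}\phi'+\gamma_j\gamma_{j'}\phi''\big)(s_j+s_{j'})\le\frac{2^{-q}}M .$$

*Proof.* Under the probability measure $e^{\rho-\lambda\rho^2}d\mu(\lambda)$, the variable $V=2\rho\lambda$ has the inverse Gaussian density

$$\sqrt{\frac{\rho}{2\pi v^3}}\;e^{-\rho(v-1)^2/(2v)}.$$

By (2), for any $\beta$ and $\gamma$,

$$\mathcal E(\beta,\gamma)=e^{-\rho}\,\mathbb E\Big[\sum_j\Big(\beta_j-\frac{\gamma_jV}{2\rho}\Big)e^{-jV/2}\Big]^2.\tag{3}$$

The constants $C_1,C_2\ge1$ below do not depend on $B$.

(a) On $[1,1+B^{-1/2}]$ the density of $V$ is at least $e^{-q/2}$. So $e^{-V/2}$ has density at least $e^{-q/2}$ on an interval $I\subset[0,1]$ of length at least $B^{-1/2}/4$.

By the three-term recurrence, the coefficients of the $i$-th Legendre polynomial have $\ell_1$ norm at most $3^i$. Those of the $i$-th orthonormal polynomial on $I$ therefore have $\ell_1$ norm at most $\sqrt{(2i+1)/|I|}\,(12/|I|)^i$. Expanding $P(y)=\sum_j\alpha_jy^j$ in this basis gives, for every $\alpha$,

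$$\|\alpha\|_1^2\le\frac{(q+1)^2}{|I|}\Big(\frac{12}{|I|}\Big)^{2q}\int_IP^2\le M\,\mathcal E(\alpha,0),\qquad M:=e^\rho C_1^qB^{q+1}.$$

In particular, the matrix $(\phi(s_j+s_{j'}))$ is positive definite, so the equations in (a) have a solution. For that solution, $\mathcal E(\alpha,0)=\sum_j\alpha_j\le\|\alpha\|_1$. Hence $\|\alpha\|_1\le M$.

(b) Let $m=2q+1$. Let $\Delta(v)$ be the divided difference of $t\mapsto e^{(1-v)t/2}$ at the nodes $0,0,1,1,\dots,q,q$. The residue formula gives

$$\Delta(v)=\sum_{j=0}^q\frac{e^{j/2}}{(j!\,(q-j)!)^2}\Big(\frac{1-v}2-\sum_{i\ne j}\frac2{j-i}\Big)e^{-jv/2}.$$

The Hermite–Genocchi formula gives

$$\Delta(v)=\frac1{m!}\Big(\frac{1-v}2\Big)^m\,\mathbb E\,e^{(1-v)\tau/2},$$

where $\tau\in[0,q]$ is a random variable whose law does not depend on $v$. Thus $\Delta(0)\ge2^{-m}/m!$, and $|\Delta(v)/\Delta(0)|\le|1-v|^m$ for $v\ge0$.

Define $\beta$ and $\gamma$ by

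$$\frac{\Delta(v)}{\Delta(0)}=\sum_j\Big(\beta_j-\frac{\gamma_jv}{2\rho}\Big)e^{-jv/2}.$$

Then $\sum_j\beta_j=1$. The coefficients are at most $2^{O(q)}$ in absolute value, because $m!/(j!\,(q-j)!)^2\le2^{O(q)}$.

The variable $\chi=\rho(V-1)^2/V$ is chi-squared with one degree of freedom (Shuster 1968), so $\mathbb E\chi^i\le(2i)^i$. From $(V-1)^2\le(1+|V-1|)\chi/\rho$ we get $|V-1|\le\sqrt{\chi/\rho}+\chi/\rho$. Since $m\le3q$,

$$\mathbb E|V-1|^{2m}\le4^m\big((6/B)^m+(12/B)^{2m}\big)\le C_2^qB^{-2q-1}.$$

By (3), $\mathcal E(\beta,\gamma)\le(C_1C_2/B)^q/M$. Take $B=\max\{16,2C_1C_2\}$. ∎

### Proof of Theorem 2

**Parameters.** Put $G_0=(3/4)^r$. If $|F|\le\delta/2$, Bernoulli's inequality gives $G\ge G_0$. If $F\ge\delta$, then $G\le e^{-r}\le2^{-r}G_0$.

Take $M,\alpha,\beta,\gamma$ from Lemma 5, and let $A=\|\beta\|_1+\|\gamma\|_1\ge1$. For a small absolute constant $\varepsilon_0\le1$, set

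$$\xi=\frac{\varepsilon_0\,2^{-q}}{MA^2},\qquad\theta=\frac{\xi G_0^2}{J^2},\qquad S=\Big\lceil\frac J{\xi\theta^2G_0^2}\Big\rceil .$$

Choose $r$ so that

$$4^r\ge8(q+1)MJ/\xi.\tag{4}$$

Since $J=8kr2^{10k}+3$, we can take $r=O(k+q)$. Then $X_z$ has $NT$ points, where $T=2(q+1)JS=2^{O(k+q)}$.

**The linear system.** The matrix $L$ is a difference of two matrices of norm at most $1$, so $\|L\|\le2$. Also $\|u\|=1$ and $|u_a|\le N^{-1/2}$. The vector with blocks $c_i=U_i\cdots U_1b$ satisfies

$$\|c\|^2\le J,\qquad\|u-Lc\|=G.\tag{5}$$

Define $\psi$ by $\psi_{h+2}=0$, $\psi_{h+1}=-b$, $\psi_h=b$ and $\psi_{i-1}=U_i^T\psi_i$ for $1\le i\le h$. Then

$$\|\psi\|^2\le J,\qquad L^T\psi=0,\qquad\psi^Tu=G.\tag{6}$$

**The similarity matrix.** Since $s_j\ge128$, every $p_x$ is at least $100$. So $X_z$ is separated, and its diameter is $O(\rho)=O(q)$.

On pairs $(y,p)$ with $p\ge0$, define

$$\kappa\big((y,p),(y',p')\big)=\phi\big(p+p'+\|y-y'\|^2\big).$$

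This kernel is positive semidefinite by (2). We extend it bilinearly to finite signed combinations of pairs. Identify $x\in X_z$ with the pair $(\sigma\sqrt{\theta/2}\,\ell_a,\ p_x)$. With $E=LL^T$, we have for all $x,x'$, including $x=x'$,

$$\kappa(x,x')=\phi\big(s_j+s_{j'}+\theta(\sigma u_a+\sigma'u_{a'}-\sigma\sigma'E_{aa'})\big).\tag{7}$$

This equals $\zeta_{xx'}$ when $x\ne x'$, and $0\le\kappa(x,x)\le1/2$. Hence, for all $w$,

$$\kappa(w,w)+\tfrac12\|w\|^2\le w^T\zeta w\le\kappa(w,w)+\|w\|^2.\tag{8}$$

**Part 1.** With $c$ as in (5), consider the pairs

$$v_j=\big(\sqrt{\theta/2}\,c,\ \ s_j-\theta\|c\|^2/2\big).$$

Let $\bar\alpha$ be the combination with coefficient $\alpha_j$ at $v_j$, and put $f(x)=\kappa(x,\bar\alpha)$. Direct substitution gives

$$f(x)=\sum_{j'}\alpha_{j'}\,\phi\big(s_j+s_{j'}+\sigma\theta(u-Lc)_a\big),$$

$$\kappa(\bar\alpha,\bar\alpha)=\sum_{j,j'}\alpha_j\alpha_{j'}\,\phi\big(s_j+s_{j'}-\theta\|c\|^2\big).$$

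By Lemma 5(a) and the bound $|\phi'|\le1$,

$$|1-f(x)|\le M\theta\,|(u-Lc)_a|,\qquad\kappa(\bar\alpha,\bar\alpha)\le M+M^2\theta\|c\|^2\le2M.\tag{9}$$

For any $w$ we have $\mathbf 1^Tw=\kappa(w,\bar\alpha)+\sum_xw_x(1-f(x))$. By Cauchy–Schwarz, (8) and (1),

$$\operatorname{Mag}(X_z)\le\kappa(\bar\alpha,\bar\alpha)+2\sum_x(1-f(x))^2\le2M+4(q+1)SM^2\theta^2G^2.$$

If $F\ge\delta$, the last term is at most $8(q+1)M^2J4^{-r}/\xi$. By (4), this is at most $M$.

**Part 2.** Now $G\ge G_0$. Let $\omega_j$ be the uniform probability vector on the points of shell $j$ with blank rows. Let $\nu_j$ give weight $\sigma\psi_a/(2\theta GS)$ to each point of shell $j$ with row $a$ and sign $\sigma$. Its total weight is zero. These vectors will act as a value and a radial derivative on shell $j$.

Put $t=s_j+s_{j'}$. By (6), (7) and Taylor's theorem, $\kappa(\omega_j,\omega_{j'})=\phi(t)$ and

$$\kappa(\omega_j,\nu_{j'})=\sum_a\psi_a\frac{\phi(t+\theta u_a)-\phi(t-\theta u_a)}{2\theta G}=\phi'(t)+O(\theta J/G).$$

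For the remaining product, Taylor's theorem gives

$$\sum_{\sigma,\sigma'}\sigma\sigma'\,\phi\big(t+\theta(\sigma u_a+\sigma'u_{a'}-\sigma\sigma'E_{aa'})\big)
=-4\theta\phi'(t)E_{aa'}+4\theta^2\phi''(t)u_au_{a'}+O\big(\theta^3(N^{-3/2}+|E_{aa'}|^3)\big).$$

Multiply by $\psi_a\psi_{a'}/(2\theta G)^2$ and sum over $a,a'$. The first term vanishes because $L^T\psi=0$, and the second gives $\phi''(t)$. The symmetric matrix $(N^{-3/2}+|E_{aa'}|^3)$ has row sums at most $J+\|E\|^3\le J+64$, so its norm is $O(J)$. Therefore

$$\kappa(\nu_j,\nu_{j'})=\phi''(t)+O(\theta J^2/G^2).$$

Both error terms are $O(\xi)$. In addition, $\|\omega_j\|^2$ and $\|\nu_j\|^2$ are at most $J/(\theta^2G^2S)\le\xi$.

Let $w=\sum_j(\beta_j\omega_j+\gamma_j\nu_j)$. Then $\mathbf 1^Tw=1$. By (8) and Lemma 5(b),

$$w^T\zeta w\le\mathcal E(\beta,\gamma)+O(A^2\xi)\le2^{1-q}/M$$

when $\varepsilon_0$ is small enough. Now apply (1).

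**Part 3.** Define $\bar\alpha$ and $f$ as in Part 1, but with $c=0$. Then (9) gives $\kappa(\bar\alpha,\bar\alpha)\le M$ and $f\ge1-M\theta\ge1/2$ on $X_z$. For $w\ge0$ it follows that

$$\mathbf 1^Tw\le2\kappa(w,\bar\alpha)\le2\sqrt{M\,w^T\zeta w}.\qquad∎$$

### Proof of Theorem 3

Suppose a $K$-approximation makes at most $Q$ queries. Apply Theorem 2 with $q=\lceil2\log_2K\rceil+4$ and $k=\lceil\sqrt{\log_2D}\rceil$. A correct estimate of $\operatorname{Mag}(X_z)$ is at most $3KM$ if $F\ge\delta$, and at least $8KM$ if $|F|\le\delta/2$.

Let $N$ be the largest power of two with

$$4(q+1)NT\ln(100D)\le D.$$

The hypothesis $D\ge K^C$ gives $k+q=O(C^{-1/2}\log D)$. So for large $C$ such an $N$ exists, and $N\ge D\,2^{-O(k+q)}$. The set $X_z$ has fewer than $D$ points, so it embeds isometrically in $\mathbb R^{D-1}$.

Call a block $i$ *secret* if $U_i$ is one of the factors $\operatorname{diag}(z_t)$, and call its rows and their points secret too. Points inherit the index of their row. Each secret point depends on one bit of $z$, and no other point depends on $z$.

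Because of the inserted identities, a secret row is orthogonal to every row with a different index. The same is true of a blank row. So if $x$ is a secret or blank point of shell $j$, and $x'$ has a different index, then

$$\|x-x'\|^2=s_j+\|x'\|^2.\tag{10}$$

**The input list.** Put $n'=\lfloor n/(2(q+1))\rfloor$ and $\pi=NT\ln(100D)/n'$. The choice of $N$ gives $\pi\le1$. For each shell, create $n'$ independent *hidden* entries. Each has a uniformly random index and an independent *role*:

- With probability $\pi$, the role is a uniformly random choice of secret block, sign and one of the $S$ copies.
- Otherwise it is the blank block, the sign $+$ and the first copy.

The shell, index and role specify a point of $X_z$. The remaining entries, at least $n/2$ in number, are *public*. They list all non-secret points in a fixed order, with repetitions to fill the list.

A given secret point is missing with probability at most $(1-\pi/(NT))^{n'}\le1/(100D)$. So the list contains all of $X_z$ with probability at least $0.99$.

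**Simulation.** Given access to the bits of $z$, draw the indices and roles and run the algorithm on this list. We may assume it never compares an entry with itself.

Call a query a *discovery* if its two entries have the same index and at least one is a hidden entry that is not yet exposed. At a discovery, the hidden entries involved become *exposed*. We then look at their roles, and read the bit of $z$ for each one that is secret. This determines the answer.

Every other query needs no new bit or role. Either both entries are public or exposed, or the answer is given by (10). The right side of (10) is known in advance, since every hidden entry of shell $j$ has squared norm $s_j$.

**There are few discoveries.** Fix $z$, the roles and the coins of the algorithm. Let $m=\lceil6Q/N\rceil+6$, and fix a set of $m$ query times. Consider the following modified run.

- Outside the fixed times, answer every query that involves an unexposed hidden entry by (10), without inspecting that entry's index.
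- At each fixed time, inspect the two indices. Fail unless the query is a discovery, and otherwise expose the entries as usual.

In this run the index of an unexposed entry has never been inspected. So each fixed time is passed with conditional probability at most $1/N$. If the first $m$ discoveries of the true run occur at exactly these times, the two runs agree up to the last of them, and all $m$ are passed. A union bound gives

$$\Pr[\text{at least }m\text{ discoveries}]\le\binom QmN^{-m}\le(e/6)^m<0.01.$$

**Few bits are read.** Now condition instead on the indices and the coins. A role is inspected only on exposure, so each newly exposed entry is secret with conditional probability $\pi$. The expected number of secret entries among the first $2m$ exposed is at most $2m\pi$. By Markov's inequality, it exceeds $200m\pi$ with probability at most $0.01$.

Stop the simulation if it is about to read more than $200m\pi$ bits. Each discovery exposes at most two entries, so this happens with probability at most $0.02$. The simulation therefore decides Forrelation with probability at least $2/3-0.03>0.6$. Since $N^{1/k}\le2^k$ and $\log(kN)\le2^{O(k)}$, Theorem A gives

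$$200\pi\,(6Q/N+7)\ge W,\qquad\text{where }W=D\,2^{-O(k+q)}.$$

For large $C$ we have $W\ge\sqrt D\ge2800$. Hence

$$Q\ge\frac{WN}{2400\,\pi}=\frac{Wn'}{2400\,T\ln(100D)}\ge nD\,2^{-O(k+q)}.$$

This is the stated bound. The claims about separation, diameter and maximum diversity follow from Theorem 2. ∎

### Proof of Theorem 4

Let $w>0$, $g=\zeta w$ and $w'_x=w_x/g_x$. Using $2/(g_xg_y)\le g_x^{-2}+g_y^{-2}$,

$$w'^T\zeta w'=\sum_{x,y}\frac{\zeta_{xy}w_xw_y}{g_xg_y}\le\sum_x\frac{w_x}{g_x}=\mathbf 1^Tw'.$$

So for $t\ge1$ the iterate $w=w^{(t)}$ satisfies $w^T\zeta w\le m_t$, and (1) gives $m_t\le\operatorname{Div}(X)$. By Cauchy–Schwarz, $m_{t+1}\ge m_t^2/(w^T\zeta w)\ge m_t$.

Let $v$ be a probability vector with $v^T\zeta v=1/\operatorname{Div}(X)$. By the inequalities of Jensen and Cauchy–Schwarz,

$$\sum_xv_x\ln\frac{w^{(t+1)}_x}{w^{(t)}_x}\ge-\ln\big(v^T\zeta w^{(t)}\big)\ge\frac12\ln\frac{\operatorname{Div}(X)}{m_t}.$$

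Sum this over steps $1,\dots,t$. The left side telescopes to at most $\ln n$, because $w^{(1)}_x\ge1/n$ and $w_x^{(t+1)}\le1$. Since $m_t$ is nondecreasing, we obtain $\frac t2\ln(\operatorname{Div}(X)/m_t)\le\ln n$.

For the last claim, apply Theorem 2 with $k=2$, $N=4$, $z_1=(1,1,-1,1)$ and $z_2=(1,1,1,-1)$. Here $Hz_2=z_2$, so $F=0$. The set $X_z$ has $2^{O(q)}$ points and satisfies $\operatorname{Mag}(X_z)\ge2^{q-3}\operatorname{Div}(X_z)$. Let $q\to\infty$. ∎
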